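# Identification of linear models from quantized data: when a fixed quantizer is equivalent to additive noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We compare the smallest error covariance attainable from a fixed uniform quantizer with the one predicted by the additive uniform-noise model. The prior and the measurement noise are Gaussian, and the noise may vanish. We assume that a theta series over sparse integer vectors is small. This holds if every group of polylogarithmically many outputs is sufficiently spread out under the prior, even when the quantization errors are far from jointly independent. We prove that, up to a factor close to one, the optimal covariance then lies between those of two additive-noise models that differ from the classical one in a small fraction of the samples. If, in addition, the leverages are small or the noise has a white component that is not too small, it agrees with the classical prediction up to a factor close to one, in every direction. In these cases no dither can appreciably improve the optimal accuracy. An example shows that near-independence of every three errors is not sufficient.**

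***Index Terms*— Bayesian estimation, dithering, quantization noise, system identification, theta series.**

## I. Introduction

It is common practice to replace a uniform quantizer by a source of independent uniform noise. The practice goes back to Bennett [2] and to Widrow's statistical theory of quantization [3]. It is exact when a random subtractive dither is applied [4]. Without dither, however, the quantization errors are deterministic functions of the signal.

The classical justifications concern the law of the errors. Conditions on the characteristic function make the errors uniform and white [3], [5]. For a fixed number of samples, independence is recovered as the step tends to zero, provided that the samples have a joint density or suitable rational independence holds [6], [7]. In identification, Gustafsson and Karlsson [8] studied the effect of quantization and dither on moments and on the Cramér–Rao bound. Risuleo, Bottegal, and Hjalmarsson [1] analyzed least squares applied to the midpoints of the quantization intervals. For white Gaussian input, they expressed its bias through a Jacobi theta function, and they decomposed the covariance of a compensated estimate into a noise term, a uniform-noise term, and an aliasing term. They could compare this covariance with the optimal one only numerically.

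This raises a question that second-order analysis cannot settle: does the additive-noise model also predict the *optimal* accuracy? At low noise the optimal estimator is strongly nonlinear. With independent uniform errors its mean squared error can be of order $N^{-2}$, where $N$ is the number of samples; see [9]–[12]. Such results rely on independence of all $N$ errors. For a noiseless model with $n<N$ parameters and a fixed quantizer, the joint law of the errors is singular. Exact limiting risks for fixed quantizers are available for regression matrices with independent entries and proportionally growing dimensions [13]. We are not aware of a comparison for a given regression matrix and record length.

In this paper we prove such a comparison for the Bayesian formulation of [1], [14], with a Gaussian prior, Gaussian noise, and an infinite uniform quantizer. The theta function of [1] is the first member of a hierarchy, whose $r$th member measures aliasing among $r$ outputs. Assuming that a member of polylogarithmic order is small, we obtain the following results.

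- Up to a factor close to one, the optimal covariance lies between those of two slightly perturbed additive-noise models (Theorem 3).
- It is within a factor close to one of the additive-noise prediction itself if the leverages are small, or if the noise has a white component that is not too small (Theorem 4). For inputs of low leverage, this covers white noise of every variance, including zero (Corollary 5).

We also show that a condition of third order can leave a gap of order $N^{1/4}$ (Proposition 14).

The proof perturbs a small part of the data and averages the resulting optimal estimators. The average is almost a sum of functions of few errors, and such functions cannot distinguish a fixed quantizer from additive noise. Several ingredients are borrowed. That averaging over resamples suppresses high-order interactions [15] is familiar from bagging [16]. The use of low-order approximations to exploit limited independence comes from pseudorandomness [17]. Our lower bound is a Cramér–Rao inequality with a variable weight, in the spirit of [18].

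Section II formulates the problem and Section III states the results. Sections IV and V develop the method. Section VI gives two examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem formulation

Consider the latent signal

$$w=Ug+\varepsilon+d,\qquad g\sim N(0,K),\quad \varepsilon\sim N(0,R), \tag{1}$$

where $g$ and $\varepsilon$ are independent, $K\succ0$, and $R\succeq0$. The known $N\times n$ matrix $U$ has rows $U_k^T$; for a finite impulse response (FIR) model, $[U_k]_i=u_{k-i}$. The known vector $d$ accounts for a prior mean, threshold offsets, or a known dither. The covariance of $w$ is

$$\Sigma=UKU^T+R.$$

A quantizer with step $L$ reports the midpoints $L\lfloor w_k/L\rfloor+L/2$. We subtract $d$ and call the resulting vector $z$. The smallest error covariance of any estimator of $g$ is

$$M=\mathbf E\,\mathrm{Cov}(g\mid z).$$

In the *additive-noise model*, we observe instead

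$$z=Ug+\varepsilon+q, \tag{2}$$

where the $q_k$ are uniform on $[-L/2,L/2]$ and independent of each other and of $(g,\varepsilon)$. Let $M_0$ be the corresponding smallest error covariance.

The two models have the same likelihood function up to a constant, and hence the same posterior covariance $P(z)$. If $p$ is the density of (2), then

$$M=\sum_{z\in L\mathbf Z^N+(L/2)\mathbf 1-d}L^Np(z)P(z),\qquad M_0=\int p(z)P(z)\,\mathrm dz.$$

*Problem 1:* Find conditions under which $M$ is close to $M_0$, without requiring the $N$ quantization errors to be nearly independent.

Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive universal constants, which may change between occurrences. We fix a tolerance $\alpha$ with $1/N\le\alpha\le1/4$.

## III. Equivalence with additive noise

### A. A hierarchy of theta series

Define

$$\Theta_r(\Sigma)=\sum_{\substack{m\in\mathbf Z^N\\ 1\le|\mathrm{supp}\,m|\le r}}\exp\Big\{-\frac{2\pi^2}{L^2}\,m^T\Sigma m\Big\}.$$

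For $r=1$, this is the bias function of [1, Theorem 14], evaluated at the output variances and summed over the samples. Our hypothesis is

$$\Theta_r(\alpha\Sigma/4)\le N^{-3}. \tag{3}$$

*Lemma 2:* Condition (3) holds if every principal submatrix of $\Sigma$ of size at most $r$ has smallest eigenvalue at least $L^2\alpha^{-1}\log N$.

*Proof:* Each term is at most $t^{|m|^2}$, with $t=N^{-\pi^2/2}$. The sum is therefore at most $(1+2t/(1-t))^N-1\le N^{-3}$, because $N\ge4$. ∎

Only groups of $r$ outputs are constrained, so $\Sigma$ may have rank much smaller than $N$.

### B. Main results

We modify (2) independently for each sample, in two ways. In both, the estimator knows which modifications were made.

- *Blurring.* With probability $\alpha$, a second independent uniform error on $[-L/2,L/2]$ is added to $z_k$. Let $M_-$ be the smallest error covariance.
- *Splitting.* With probability $\alpha$, the interval $[z_k-L/2,z_k+L/2]$ is cut at a uniformly distributed point of its middle third. The estimator is told which piece contains $U_k^Tg+\varepsilon_k$. Let $M_+$ be the smallest error covariance.

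Clearly $M_+\preceq M_0\preceq M_-$. The fixed quantizer satisfies almost the same inequalities.

*Theorem 3:* Suppose that (3) holds for some $r\ge C\alpha^{-1}\log N$. Then, for every $d$,

$$(1-C\alpha)M_+\preceq M\preceq(1+C\alpha)M_-.$$

*Proof:* See Appendix E.

Either of two further conditions removes the modifications.

*Theorem 4:* Suppose that (3) holds, together with one of the following:

1. $R\succeq\sigma^2I$ with $\sigma>0$, and $r\ge C(1+L^2/\sigma^2)\,\alpha^{-1}\log N$;
2. the leverages satisfy $[\Sigma(\Sigma+L^2I)^{-1}]_{kk}\le c/\log N$ for all $k$, and $r\ge C\alpha^{-1}\log N$.

Then, for every $d$,

$$(1-C\alpha)M_0\preceq M\preceq(1+C\alpha)M_0. \tag{4}$$

*Proof:* See Appendix F.

For white noise, the two cases combine into a statement that is uniform in the noise variance.

*Corollary 5:* Let $R=\sigma^2I$, with any $\sigma\ge0$. Suppose that $U$ has full column rank and that $U_k^T(U^TU)^{-1}U_k\le c/\log N$ for all $k$. If (3) holds for some $r\ge C\alpha^{-1}\log^2N$, then (4) holds.

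*Proof:* The number $L^2[\Sigma(\Sigma+L^2I)^{-1}]_{kk}$ is the smallest mean squared error for estimating $w_k$ from $w$ observed in white Gaussian noise of variance $L^2$. The least-squares fit shows that it is at most $\sigma^2+L^2U_k^T(U^TU)^{-1}U_k$. Hence case 2 of Theorem 4 applies if $\sigma^2\le cL^2/\log N$. Otherwise case 1 applies. ∎

*Corollary 6:* Under the assumptions of Theorem 4, add any dither independent of $(g,\varepsilon)$ before the quantizer. Whether or not the estimator knows the dither, its error covariance is at least $(1-C\alpha)M$.

*Proof:* Revealing the dither cannot increase the optimal covariance, and a revealed dither only changes $d$. Apply (4) to both values of $d$. ∎

## IV. Functions of few errors

### A. Normalization

Let $L=1$. We stack $g$ and standardized components of the noise into a vector $x$, and study the model

$$w=Ax+s\xi+d,\qquad x\sim N(0,\Gamma),\quad \xi\sim N(0,I_N), \tag{5}$$

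with $x$ and $\xi$ independent, $\Gamma\succ0$, and $0<s^2\le1/2$. The term $s\xi$ will be either a part of the measurement noise or a negligible artificial noise. The rows of $A$ are $a_k^T$. After a linear change of coordinates,

$$\Gamma^{-1}+A^TA=I. \tag{6}$$

Fix a unit vector $v$. The *risk* of an experiment is $(\mathbf E\,\mathrm{Var}(v^Tx\mid\text{data}))^{1/2}$. It suffices to compare risks uniformly in $v$.

We use the Brascamp–Lieb inequality [19] in the following form. If a density is proportional to $\exp\{-x^THx/2\}$ times a log-concave function, with $H\succ0$, then $\mathrm{Var}\,\varphi\le\mathbf E[\nabla\varphi^TH^{-1}\nabla\varphi]$.

We first record some crude estimates. Their polynomial losses will be absorbed by an exponential gain.

*Lemma 7:* Under (6), the following hold.

(a) Let a posterior be proportional to the density of $N(0,\Gamma_1)$, with $\Gamma_1\preceq\Gamma$, times $\prod_kf_k(z_k-a_k^Tx)$. Let each $f_k$ be a centered uniform density of width at most one, convolved with a centered Gaussian law of variance in $[0,1]$. Then $\mathrm{Var}\,\varphi\le3N\,\mathbf E|\nabla\varphi|^2$ under this posterior.

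(b) An additive-noise model with prior covariance $\Gamma$, with or without splitting or additional independent noise, has risk at least $1/(20\sqrt N)$.

(c) Suppose that two experiments on the same $x$ both satisfy $\mathbf E|z-Ax|^4\le CN^2$, and that their data coincide with probability at least $1-2N^{-10}$. Then their risks differ by at most $CN^{-2}$.

*Proof:* See Appendix A.

*Lemma 8:* Let $M(\Gamma)$ be the smallest error covariance for $x\sim N(0,\Gamma)$ when $Ax$ is observed in independent noise with a log-concave density. Then $M(\Gamma)$ is nondecreasing in $\Gamma$, and $M(t\Gamma)\preceq tM(\Gamma)$ for $t\ge1$.

*Proof:* See Appendix B.

By conditioning, Lemma 8 also applies when the noise density depends on observed labels.

### B. Expectations

Let $f$ be the density of $q_k+s\xi_k$, and let $\eta=z-Ax$ be the vector of total errors. In the additive-noise model, the $\eta_k$ have density $f$ and are independent of each other and of $x$. For the fixed quantizer, the $z_k$ are independent given $x$, and

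$$\mathbf P\{z_k=t\mid x\}=f(t-a_k^Tx),\qquad t\in\mathbf Z+\tfrac12-d_k. \tag{7}$$

We write $\mathbf E_0$ and $\|\cdot\|$ for the expectation and $L^2$ norm in the additive-noise model. For the fixed quantizer we write $\mathbf E_Q$ and $\|\cdot\|_Q$.

Let $x'$ be jointly Gaussian with $x$, the pair being independent of $\xi$ and $q$. A function $h(\eta,x')$ has *order at most $r$* if it is a sum of continuous, $\mathbf E_0$-integrable functions $h_S(\eta_S,x')$ with $|S|\le r$.

*Lemma 9:* Suppose that $\theta=\Theta_r(\mathrm{Cov}(Ax\mid x'))$ is finite. If $h$ has order at most $r$, then

$$|\mathbf E_Qh-\mathbf E_0h|\le\theta\,\mathbf E_0|h|.$$

*Proof:* Let $|S|\le r$. Since $\theta$ is finite, $(Ax)_S$ has a nondegenerate Gaussian density $\psi_S$ given $x'$. By (7), the conditional density of $\eta_S$ for the fixed quantizer is

$$\prod_{k\in S}f(\eta_k)\;\sum_t\psi_S(t-\eta_S),$$

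where $t$ runs over the shifted lattice. By Poisson summation, the last sum equals $\sum_{\mathrm{supp}\,m\subset S}c_m\mathrm e^{2\pi im^T\eta}$, where

$$c_m=\mathbf E\big[\mathrm e^{-2\pi im^T(\mathbf 1/2-d-Ax)}\,\big|\,x'\big]$$

does not depend on $S$. Put $\Xi=\sum_{|\mathrm{supp}\,m|\le r}c_m\mathrm e^{2\pi im^T\eta}$, so that $|\Xi-1|\le\theta$.

In the additive-noise model, each $\eta_k$ is uniform modulo one. Therefore, the terms of $\Xi$ whose support is not contained in $S$ do not contribute to $\mathbf E_0[h_S\Xi]$. It follows that $\mathbf E_Qh_S=\mathbf E_0[h_S\Xi]$. Summing over $S$ gives $\mathbf E_Qh=\mathbf E_0[h\,\Xi]$. ∎

### C. Truncation

Let $E_k$ denote integration of $\eta_k$ against $f$. The orthogonal projections

$$\Pi_j=\sum_{|S|=j}\ \prod_{k\in S}(I-E_k)\prod_{k\notin S}E_k$$

give the Efron–Stein decomposition [15]. We write $\Pi_{\le j}=\Pi_0+\dots+\Pi_j$.

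If $x$ and $x'$ are moved together while the data stay fixed, the gradient of $h(\eta,x')$ is

$$Dh=\nabla_{x'}h-A^T\nabla_\eta h.$$

The error $e$ of an estimator of $v^Tx'$ satisfies $De=v$. Truncation destroys this identity, but the defect depends only on the first discarded term. Call $h$ a *test function* if it is continuously differentiable with bounded gradient.

*Lemma 10:* Let $\rho=-f'/f$, and let $\Pi_j^{(k)}$ be the analogue of $\Pi_j$ in the variables other than $\eta_k$. Define the vector $Bh$ by $(Bh)_k=\Pi_j^{(k)}E_k[\rho(\eta_k)h]$. For every test function $h$,

$$D\Pi_{\le j}h=\Pi_{\le j}Dh+A^TBh,\qquad \Pi_jBh=Bh,\qquad \|Bh\|\le\frac{\sqrt N}{s}\|\Pi_{j+1}h\|.$$

*Proof:* We have $\Pi_{\le j}=\Pi^{(k)}_{\le j-1}+\Pi_j^{(k)}E_k$. Moreover, $\partial_kE_kh=0$, and integration by parts gives $E_k\partial_kh=E_k[\rho(\eta_k)h]$. Hence

$$\partial_k\Pi_{\le j}h=\Pi_{\le j}\partial_kh-(Bh)_k.$$

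This proves the first identity, and the second is immediate. The score $\rho(\eta_k)=\mathbf E_0[\xi_k\mid\eta_k]/s$ has mean zero and variance at most $s^{-2}$. Thus

$$\|(Bh)_k\|\le s^{-1}\|\Pi_j^{(k)}(I-E_k)h\|\le s^{-1}\|\Pi_{j+1}h\|.\qquad ∎$$

## V. Transfer of the risk

To make the high-order terms small, we couple each error $\eta_k$ with a coarser error $\eta_k^-$ and a finer error $\eta_k^+$. Each may come with an observed label $b_k^\pm$. We use two schemes, applied independently to the samples, and we omit the index $k$.

*Scheme A.* For the coarser error, $b^-$ is Bernoulli with mean $\alpha$, and $\eta^-=\eta+b^-\eta'$, where $\eta'$ is an independent copy of $\eta$. For the finer error, apply splitting to the uniform component $q$. Let $b^+$ be the length of the reported interval, and let $\eta^+$ be the error of its midpoint. Given $b^+$, this error is uniform, and

$$\eta=\eta^+\pm\tfrac12(1-b^+)+s\xi$$

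with an independent fair sign. The sign carries no information about $x$.

*Scheme B.* There are no labels. With $\xi',\xi'',\xi'''$ independent and standard Gaussian,

$$\eta^+=q+\sqrt{1-\alpha}\,s\xi',\qquad \eta=\eta^++\sqrt\alpha\,s\xi'',\qquad \eta^-=\eta+\sqrt\alpha\,s\xi'''.$$

*Lemma 11:* Let $\gamma=\alpha/4$ in Scheme A and $\gamma=\alpha s^2/2$ in Scheme B. Let $\varphi(b^\pm,\eta^\pm,x')$ be square integrable, possibly vector valued, and put $h=\mathbf E_0[\varphi\mid\eta,x']$. Then, for all $j$,

$$\|\Pi_jh\|\le(1-\gamma)^{j/2}\|\varphi\|.$$

*Proof:* See Appendix C.

Let $\mathcal R$ be the risk of the fixed quantizer in (5). Let $\mathcal R^\pm(\Gamma_1)$ be the risk with prior covariance $\Gamma_1$ and data $(b^\pm,Ax+\eta^\pm)$. The next result is the central step.

*Proposition 12:* In either scheme, let $j=\lceil2\gamma^{-1}\log(N^2/s)\rceil$. If $\Theta_{2j+2}(\alpha A\Gamma A^T/2)\le N^{-3}$, then

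$$\frac{\mathcal R^+((1-2\alpha)\Gamma)-2N^{-2}}{1+C/N}\;\le\;\mathcal R\;\le\;(1+C/N)\,\mathcal R^-((1+\alpha)\Gamma).$$

*Proof:* See Appendix D.

## VI. Examples

### A. FIR models with white Gaussian input

We now verify the assumptions for the input considered in [1].

*Corollary 13:* Let $U$ be the FIR regression matrix of a white Gaussian input of variance $\lambda^2$, including the initial samples. Suppose that $K\succeq\kappa\,\mathrm{diag}(I_{n_0},0)$ for some $n_0\le n$, and that

$$N\ge Cn\log^3N,\qquad n_0\ge C\alpha^{-2}\log^5N,\qquad \kappa\lambda^2n_0\ge2L^2\alpha^{-1}\log N.$$

With probability at least $1-3/N$ over the input, (4) holds for every $d$ and every $R=\sigma^2I$ with $\sigma\ge0$.

*Proof:* See Appendix G.

For instance, take $\alpha=1/\log N$ and $K=\kappa I$. Then $M$ and $M_0$ agree up to a factor $1+o(1)$ whenever $C\log^7N\le n\le cN/\log^3N$ and the prior signal amplitude $\lambda\sqrt{\kappa n}$ is at least $2L\log N$.

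### B. Third order is not sufficient

Pairwise uniformity of the errors makes them white. Even uniformity of all triples does not determine the order of the optimal risk.

*Proposition 14:* Let $N=\ell^2$, with $\ell\ge4$ even. There is a noiseless regression model (1), with $\Theta_3(\alpha\Sigma/4)$ as small as we wish, and a vector $v$ such that

$$v^TMv\ge cN^{1/4}\,v^TM_0v>0.$$

*Proof:* See Appendix H.

## VII. Conclusions

For Gaussian linear models satisfying the theta condition (3), we have placed the optimal error covariance of a fixed uniform quantizer between those of two perturbed additive-noise models, up to a factor close to one. With small leverages or a sufficient white-noise component, we have shown that the classical model itself gives the optimal covariance up to such a factor. In these regimes, bounds on the Bayes risk derived for additive uniform noise apply to undithered data.

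Three questions remain. When the noise is very small and some leverages are large, we have only Theorem 3, and we have not shown that $M_+$ and $M_-$ are close. The smallest sufficient order $r$ is unknown. Finally, the universal constants in our proofs are large, and sharper ones would be needed for numerical guarantees on short records.

## Appendix

### A. Proof of Lemma 7

(a) Let $S$ be the diagonal matrix of the Gaussian standard deviations. The posterior is the $x$-marginal of a Gaussian law for $(x,\xi)$, restricted to a convex set on which $|z-Ax-S\xi|^2\le N/4$. Multiply this density by

$$\exp\{-|z-Ax-S\xi|^2/(2N)\}\in[\mathrm e^{-1/8},1].$$

The Gaussian part of the new density has the quadratic form

$$h^T\Gamma_1^{-1}h+|y|^2+\frac{|Ah+Sy|^2}{N}\ \ge\ \frac{h^T\Gamma^{-1}h+|Ah|^2/2}{N}\ \ge\ \frac{|h|^2}{2N}.$$

Brascamp–Lieb gives the constant $2N$ for functions of $x$. Removing the multiplier costs at most $\mathrm e^{1/8}$, because $\mathrm{Var}\,\varphi=\min_t\mathbf E(\varphi-t)^2$. This is the perturbation argument of [20].

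(b) Additional noise cannot reduce the risk, so assume that, given the labels, the errors $\eta_k$ are uniform with widths at least $1/3$. Let $t=1/(7\sqrt N)$. The shift $(x,\eta)\mapsto(x+tv,\eta-tAv)$ preserves the data and increases the error $e$ of any estimator by $t$. It changes the law of $(x,\eta)$ by at most

$$t/2+3t\sum_k|a_k^Tv|\le1/2$$

in total variation. Hence $\mathbf P\{-t/2\le e<t/2\}\le1/2$, and $\mathbf Ee^2\ge t^2/8\ge1/(400N)$.

(c) Estimating $v^Tx$ is equivalent to estimating

$$Y=v^T(x-A^Tz)=v^T\Gamma^{-1}x-v^TA^T(z-Ax),$$

and $\mathbf EY^4\le CN^2$. Clipping $Y$ to $[-N^3,N^3]$ changes each risk by at most $CN^{-2}$. For the clipped variable, the two squared risks differ by at most $4N^6\cdot2N^{-10}$. ∎

### B. Proof of Lemma 8

Write a vector with the larger prior covariance as $y=x+\tilde x$, with independent Gaussian summands and $x\sim N(0,\Gamma)$. Revealing $\tilde x$ gives the problem with prior covariance $\Gamma$. This proves monotonicity.

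Now let $\tilde x\sim N(0,(t-1)\Gamma)$ and $P=\mathrm{Cov}(y\mid z,\tilde x)$. Then $\mathbf EP=M(\Gamma)$, and $P\preceq\Gamma$ by Brascamp–Lieb. The gradient of $\mathbf E[v^Ty\mid z,\tilde x]$ with respect to $\tilde x$ is $\Gamma^{-1}Pv$.

Marginals of log-concave functions are log-concave, so the likelihood of $\tilde x$ is log-concave. The decomposition of the variance and a second use of Brascamp–Lieb give

$$v^TM(t\Gamma)v\le\mathbf E[v^TPv]+(t-1)\,\mathbf E[v^TP\Gamma^{-1}Pv]\le t\,v^TM(\Gamma)v.\qquad ∎$$

### C. Proof of Lemma 11

The conditional expectation is a tensor product of one-sample operators. Each preserves constants and maps centered functions to centered functions. It therefore suffices to bound its squared norm on centered functions by $1-\gamma$. An operator and its adjoint have the same norm, so we may condition in either direction. Let $h$ be centered, with unit variance.

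*Scheme A, coarser error.* By symmetry, as in [21],

$$\mathbf E[h(\eta)\mid\eta+\eta']=\mathbf E[(h(\eta)+h(\eta'))/2\mid\eta+\eta'].$$

This has second moment at most $1/2$. Averaging over the label gives the bound $1-\alpha/2$.

*Scheme A, finer error.* Adding $s\xi$ can only reduce the norm. We may thus let $h$ be a function of the uniform position $y\in[0,1]$ of the signal in the original interval.

Suppose that this interval is cut at $t\in[1/3,2/3]$. Given $(b^+,\eta^+)$, there are two equally likely positions, namely $y$ and $y-t$ modulo one. The conditional expectation of $h$ therefore has second moment

$$\tfrac12+\tfrac12\,\mathbf E[h(y)h(y-t)].$$

Averaging over $t$ multiplies the $m$th Fourier coefficient by $(-1)^m\sin(\pi m/3)/(\pi m/3)$. This is negative for $|m|=1$ and less than $1/2$ for $|m|\ge2$. The second moment is thus at most $3/4$, which gives the bound $1-\alpha/4$.

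*Scheme B.* Both pairs have the form $Y=X+\sqrt t\,\xi$, with $t=\alpha s^2$ and $X$ log-concave; bounds for such pairs are studied in [22]. The variable $Y$ satisfies a Poincaré inequality with constant at most $\pi^{-2}+(1+\alpha)s^2\le1$. Also,

$$\partial_y\mathbf E[h(X)\mid Y=y]=\mathrm{Cov}(h(X),X\mid Y=y)/t,\qquad \mathrm{Var}(X\mid Y)\le t.$$

Hence $\beta=\mathrm{Var}\,\mathbf E[h(X)\mid Y]$ satisfies $\beta\le(1-\beta)/t$. It follows that $\beta\le1/(1+t)\le1-t/2$. ∎

### D. Proof of Proposition 12

The choice of $j$ gives

$$(1-\gamma)^{j/2}\le s/N^2. \tag{8}$$

*Upper bound.* Let $x'=x+\tilde x$, where $\tilde x\sim N(0,\alpha\Gamma)$ is independent of everything else. Then $\mathrm{Cov}(x\mid x')\succeq\alpha\Gamma/2$, so Lemma 9 applies with $\theta\le N^{-3}$.

In the additive-noise model, define

$$e^-=v^Tx'-\mathbf E_0[v^Tx'\mid b^-,Ax'+\eta^-],\qquad e=\mathbf E_0[e^-\mid\eta,x'].$$

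Thus $\|e^-\|=\mathcal R^-((1+\alpha)\Gamma)$.

The posterior mean above is a smooth function of the observation, with bounded gradient. Indeed, its gradient is a posterior covariance between $v^Tx'$ and the score of the noise. This score is Lipschitz, and the posterior covariance of $x'$ is bounded by the prior covariance.

Since $(b^-,\eta^--\eta)$ is independent of $(\eta,x')$, we have $e=v^Tx'-\varphi(Ax'+\eta)$ for a smooth $\varphi$ with bounded gradient. In particular, $e$ is a test function and $De=v$.

Put $\tilde e=\Pi_{\le j}e$. Lemmas 10 and 11, together with (6) and (8), give

$$\|\tilde e\|\le\|e^-\|,\qquad \|D\tilde e-v\|\le N^{-3/2}\|e^-\|. \tag{9}$$

Both $\tilde e^2$ and $|D\tilde e-v|^2$ have order at most $2j$. By Lemma 9, the bounds (9) also hold with $\|\cdot\|_Q$ on the left, up to a factor $\sqrt{1+\theta}$.

Now consider the fixed quantizer, and condition on $(z,\tilde x)$. The function

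$$x\mapsto v^Tx-\tilde e(z-Ax,\,x+\tilde x)$$

has gradient $v-D\tilde e$. The conditional law of $x$ is its posterior given $z$, to which Lemma 7(a) applies. By the triangle inequality,

$$\mathcal R\le\|\tilde e\|_Q+\sqrt{3N}\,\|v-D\tilde e\|_Q\le(1+C/N)\|e^-\|.$$

*Lower bound.* We now write $x=x''+\tilde x_1+\tilde x_2$, with independent Gaussian summands of covariances $(1-2\alpha)\Gamma$, $\alpha\Gamma$, and $\alpha\Gamma$. Put $x'=x''+\tilde x_1$. Lemma 9 again applies with $\theta\le N^{-3}$. In the additive-noise model, define

$$e^+=v^Tx''-\mathbf E_0[v^Tx''\mid b^+,Ax''+\eta^+],\qquad \mu=\|e^+\|=\mathcal R^+((1-2\alpha)\Gamma).$$

Let $h(b^+,\eta^+,x'')$ be square integrable and continuously differentiable in $(\eta^+,x'')$, with bounded gradient. Let $D$ act on these two arguments. The error $e^+$ has conditional mean zero given the data, so Lemma 7(a) gives

$$|\mathbf E_0[e^+h]|\le\mu\sqrt{3N}\,\|Dh\|.$$

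By the Riesz representation theorem, there is a vector field $V(b^+,\eta^+,x'')$ such that, for all these $h$,

$$\mathbf E_0[e^+h]=\mathbf E_0[V^TDh],\qquad \|V\|\le\mu\sqrt{3N}. \tag{10}$$

Taking $h=v^Tx''$ gives $\mathbf E_0[v^TV]=\mu^2$.

Let $\bar V=\mathbf E_0[V\mid\eta,x']$ and $\bar W=\mathbf E_0[e^+\mid\eta,x']$. Given $b^+$, the pair $(\eta,x')$ is obtained from $(\eta^+,x'')$ by an independent translation, and translations commute with $D$. Hence (10) implies

$$\mathbf E_0[\bar Wh]=\mathbf E_0[\bar V^TDh]$$

for every test function $h(\eta,x')$. Define

$$\tilde V=\Pi_{\le j}\bar V,\qquad \tilde W=\Pi_{\le j}\bar W-\sum_k\rho(\eta_k)\,\Pi_j^{(k)}E_k[a_k^T\bar V].$$

The last sum is the adjoint of $B$ applied to $A\bar V$. Lemma 10 therefore gives

$$\mathbf E_0[\tilde Wh]=\mathbf E_0[\tilde V^TDh] \tag{11}$$

for every test function $h$.

By Lemma 10, the same sum has norm at most $\sqrt Ns^{-1}\|\Pi_j\bar V\|$. Apply Lemma 11 to $\mathbf E_0[V\mid b^+,\eta^+,x']$ and use (8). This yields $\|\tilde W\|\le(1+2/N)\mu$.

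Every partial average of $\bar V$ or $\bar W$ is smooth. Indeed, $(\eta,x')$ contains a nondegenerate Gaussian summand independent of $V$ and $e^+$, so each such average is a ratio of Gaussian convolutions. Thus $\tilde V$ and $\tilde W$ are smooth, of orders at most $j$ and $j+1$. By Lemma 9,

$$\|\tilde W\|_Q\le(1+C/N)\mu,\qquad \mathbf E_Q[v^T\tilde V]\ge\mu^2-\theta\mu\sqrt{3N},\qquad \|\tilde V\|_Q<\infty. \tag{12}$$

Let $p_0$ be the density of $(\eta,x')$ in the additive-noise model. By smoothness, (11) implies the pointwise identity

$$p_0\tilde W=-\sum_iD_i(p_0\tilde V_i).$$

For the fixed quantizer, (7) shows that the density of $x'$ given $(z,\tilde x_2)$ is proportional to $p_0(z-A\tilde x_2-Ax',x')$. On this affine slice, $D_i$ is differentiation with respect to $x'_i$.

The optimal error $G=v^Tx-\mathbf E_Q[v^Tx\mid z]$ is affine on the slice, with gradient $v$. Integrating by parts and averaging over the slices gives

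$$\mathbf E_Q[G\tilde W]=\mathbf E_Q[v^T\tilde V].$$

Smooth cutoffs justify the integration by parts, because $G$, $\tilde V$, and $\tilde W$ are square integrable. Since $\|G\|_Q=\mathcal R$, the Cauchy–Schwarz inequality and (12) prove the lower bound. ∎

### E. Proof of Theorem 3

Include all the measurement noise in $x$, so that $A\Gamma A^T=\Sigma$, and add an artificial noise with $s=N^{-11}$.

By (3), each $w_k$ modulo one has density at most $1+\Theta_1(\Sigma)\le2$. The artificial noise therefore changes the quantized record with probability at most $2Ns=2N^{-10}$. Similarly, the coarser model of Scheme A can be coupled with the blurred model so that their data differ with probability at most $2N^{-10}$. By Lemma 7(c), both changes affect the risk by at most $CN^{-2}$.

The finer model of Scheme A has exactly the risk of the split model. Also, $2j+2\le C\alpha^{-1}\log N$, so Proposition 12 applies.

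By Lemma 8, restoring the prior covariance $\Gamma$ in its two bounds costs factors $1\pm C\alpha$. By Lemma 7(b), an additive error $CN^{-2}$ is a relative error of at most $CN^{-3/2}\le C\alpha$. Squaring, and restricting to linear functions of $g$, proves the theorem. ∎

### F. Proof of Theorem 4

*Case 1.* Take $s^2=\min(\sigma^2,1)/2$ and include the rest of the noise in $x$. Then $A\Gamma A^T=\Sigma-s^2I\succeq\Sigma/2$. We use Scheme B.

If $\sigma\ge1/N$, then $2j+2\le r$. If $\sigma<1/N$, then $r\ge N$, and increasing $r$ does not change (3). In both cases Proposition 12 applies.

The two models in that proposition are additive-noise models whose Gaussian covariances are multiplied by factors between $1-2\alpha$ and $1+\alpha$. Lemma 8, applied to the vector of all Gaussian variables, and Lemma 7(b) give (4).

*Case 2.* Include all the noise in $x$. Under (6), the leverage condition reads $|a_k|^2\le c/\log N$. By Theorem 3, it suffices to compare $M_\pm$ with $M_0$.

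Let $M_0^t$ be the optimal covariance in the additive-noise model with step $t$. Rescaling gives $M_0^t(\Gamma)=t^2M_0(\Gamma/t^2)$. By monotonicity in the prior covariance,

$$M_0^t\preceq t^2M_0\quad(t\ge1),\qquad M_0^t\succeq t^2M_0\quad(t\le1). \tag{13}$$

We compare the split model with the model of step $1/(1+\alpha)$. We also compare the *erased model*, in which the blurred samples are discarded, with the model of step $1/(1-\alpha)$.

In all four models, the posterior is the prior restricted by one interval for each $a_k^Tx$. The interval is the whole line for an erased sample. The window $a_k^Tx+(-1/6,1/6)$ contains at most one endpoint of this interval. The endpoint occurs with constant intensity on the window, independently of $x$ and of the other samples. The intensity is $1+\alpha$ in the split model, $1-\alpha$ in the erased model, and $1/t$ for step $t$.

We can therefore couple each pair of models so that $x$ and the endpoints inside the windows coincide. The two posteriors then have the same conditional law on

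$$\Omega=\{y:\ |a_k^T(y-x)|<1/6\ \text{for all }k\}.$$

We next show that a posterior sample $x^*$ rarely leaves $\Omega$. In the three models without erasures,

$$x-A^Tz=\Gamma^{-1}x-A^T(z-Ax),$$

where $z$ is the vector of reported midpoints. The entries of $z-Ax$ are independent of each other and of $x$, symmetric, and bounded by one. By (6), $a^T(x-A^Tz)$ is sub-Gaussian with variance parameter $|a|^2$, for every $a$.

In the erased model, let $\mathcal E$ be the event that $\sum_{k\text{ erased}}a_ka_k^T\preceq I/2$. We use the matrix Chernoff bound [23]. For independent $D_0\times D_0$ matrices with $0\preceq X_k\preceq hI$ and $\sum_k\mathbf EX_k\preceq I/4$, it gives

$$\mathbf P\Big\{\Big\|\sum_kX_k\Big\|>\tfrac12\Big\}\le D_0\,(\mathrm e/4)^{1/(4h)}.$$

On the span of the $a_k$ we have $D_0\le N$ and $h=c/\log N$. Hence $\mathbf P(\mathcal E^c)\le N^{-10}$.

On $\mathcal E$, the retained set $S$ satisfies $\Gamma^{-1}+A_S^TA_S\succeq I/2$. Given $S$, the estimator $(\Gamma^{-1}+A_S^TA_S)^{-1}A_S^Tz_S$ then obeys the preceding sub-Gaussian bound, with parameter $2|a|^2$.

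The variables $x$ and $x^*$ have the same law given the data. A union bound over $k$ therefore gives $\mathbf P\{x^*\notin\Omega\}\le N^{-10}$ when $c$ is small. Also, $\mathbf E(v^T(x^*-x))^4\le C$. For the erased model, both statements hold conditionally on $\mathcal E$.

Within each pair of models, we can now couple the posterior samples so that they coincide except with probability $CN^{-10}$. The squared risk equals $\frac12\mathbf E(v^T(x^*-x))^2$, so Cauchy–Schwarz bounds the resulting difference by $CN^{-5}$. In the blurred model, we discard the blurred samples on $\mathcal E$. On $\mathcal E^c$ we use $A^Tz$, whose conditional mean squared error in direction $v$ is at most $C$. Thus

$$v^TM_+v\ge v^TM_0^{1/(1+\alpha)}v-CN^{-5},\qquad v^TM_-v\le v^TM_0^{1/(1-\alpha)}v+CN^{-5}.$$

Together with (13) and Lemma 7(b), this proves (4). ∎

### G. Proof of Corollary 13

Let $\tilde U$ consist of the first $n_0$ columns of $U$. Each entry of $\tilde U\tilde U^T/\lambda^2$ is a quadratic form in independent standard Gaussians. Its matrix has operator norm at most one and Frobenius norm at most $\sqrt{n_0}$. The Hanson–Wright inequality [24] bounds the probability of a deviation $t$ from the mean by $2\exp\{-c\min(t^2/n_0,t)\}$.

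Hence, with probability at least $1-1/N$, every entry of $\tilde U\tilde U^T/\lambda^2-n_0I$ is at most $C\sqrt{n_0\log N}$ in absolute value. Let $r=\lceil C\alpha^{-1}\log^2N\rceil$. By Gershgorin's theorem and $\Sigma\succeq\kappa\tilde U\tilde U^T$, every principal submatrix of $\Sigma$ of size at most $r$ has smallest eigenvalue at least $\kappa\lambda^2n_0/2$. Lemma 2 gives (3).

To bound the leverages, take $J=\lfloor N/(2n)\rfloor$ blocks of $n$ consecutive rows, starting $2n$ rows apart. Their Gram matrices $X_1,\dots,X_J$ are independent, with mean $n\lambda^2I$. Each block is a submatrix of a Gaussian circulant matrix of size $2n-1$, whose norm is the largest modulus of a discrete Fourier coefficient. Therefore $\mathbf E\|X_i\|^2\le C\lambda^4n^2\log^2N$.

For $t>0$, the inequality $\mathrm e^{-tX}\preceq I-tX+t^2X^2/2$ gives

$$\mathbf E\,\mathrm e^{-tX_i}\preceq\exp\{-tn\lambda^2+Ct^2\lambda^4n^2\log^2N\}\,I.$$

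The matrix Laplace-transform bound [23] states that $\mathbf E\,\mathrm{tr}\,\mathrm e^{\sum_iY_i}\le\mathrm{tr}\exp\sum_i\log\mathbf E\,\mathrm e^{Y_i}$ for independent symmetric $Y_i$. Taking $Y_i=-tX_i$ and optimizing over $t$, we obtain

$$\mathbf P\{\lambda_{\min}(U^TU)\le Jn\lambda^2/2\}\le n\,\mathrm e^{-cJ/\log^2N}\le1/N.$$

Finally, $|U_k|^2\le2n\lambda^2$ for all $k$ with probability at least $1-1/N$. On these events the leverages are at most $Cn/N\le c/\log N$, and Corollary 5 applies. ∎

### H. Proof of Proposition 14

Let $L=1$, $d=0$, and $g=(\mu_1,\dots,\mu_\ell,\nu_1,\dots,\nu_\ell)\sim N(0,\kappa I)$. The outputs are $w_{ij}=\mu_i-\nu_j$, and $v^Tg=\mu_1-\mu_2$. Any three rows of $U$ are linearly independent, because a bipartite graph has no triangles. Hence $\Theta_3(\alpha\Sigma/4)\to0$ as $\kappa\to\infty$.

*Fixed quantizer.* Reveal the integer parts of the $2\ell$ parameters and the ranking of their fractional parts. These determine all quantized outputs. As $\kappa\to\infty$, the law of the fractional parts given the integer parts tends to the uniform law, in expected total variation.

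For uniform fractional parts, let $t$ be the absolute difference between the ranks of $\mu_1$ and $\mu_2$. Up to sign, the difference of their fractional parts has the law $\mathrm{Beta}(t,2\ell+1-t)$, with variance

$$\frac{t(2\ell+1-t)}{(2\ell+1)^2(2\ell+2)}.$$

The event $\ell/2\le t\le3\ell/2$ has probability at least $c$. Thus $v^TMv\ge c/\ell$ for all large $\kappa$.

*Additive noise.* Let $J$ contain half of the column indices. For $i\in\{1,2\}$ and $j\in J$, put

$$\hat w_{ij}=\operatorname*{avg}_{j'\notin J}z_{ij'}+\operatorname*{avg}_{i'\ge3}z_{i'j}-\operatorname*{avg}_{i'\ge3,\ j'\notin J}z_{i'j'}.$$

These predictions use none of the samples in $\{1,2\}\times J$, and $\mathbf E|w_{ij}-\hat w_{ij}|\le C\ell^{-1/2}$.

For a fixed number $y$, the nearest integer to $y+q_{ij}$ has mean $y$ and variance at most $|y|$. Define

$$\phi_{ij}=\hat w_{ij}+\mathrm{round}(z_{ij}-\hat w_{ij}).$$

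Given $g$ and the other samples, these variables are independent, with means $w_{ij}$ and variances at most $|w_{ij}-\hat w_{ij}|$. The average of $\phi_{1j}-\phi_{2j}$ over $j\in J$ therefore estimates $\mu_1-\mu_2$ with mean squared error at most $C\ell^{-3/2}$. The ratio of the two bounds is at least $c\sqrt\ell=cN^{1/4}$, and $v^TM_0v>0$ by Lemma 7(b). ∎
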